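\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\square$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{pr}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}

\title{Maximal Brightness of a Controlled Atom:\\
Poisson, Diffusive and Collective Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-level atom decays at unit rate, and a fraction $\eta\in(0,1)$ of its
light is measured. The results are used to rotate the atom, with no delay,
no other noise and no prescribed bound on the control. We ask how many
photons per unit time the atom can emit in the long run. With a photon
counter the supremum is
$[2-\eta+\eta(1-\eta)\ln\frac{2-\eta}{1-\eta}]^{-1}$. With homodyne detection
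it is $1/(2-\eta)$. In the repeated interaction model we describe all mean
evolutions obtainable by measuring each probe as it arrives, and in the limit
of short interactions no such strategy exceeds $1/(2-\eta)$. In the same
limit, storing probes and measuring them together does exceed this value for
every $\eta$, but cannot exceed $1/(1+(1-\eta)^2)$. To first order, storage
doubles the gain over $1/2$ as $\eta\to0$ and gives no advantage as
$\eta\to1$.
\end{abstract}

\section*{Introduction}

Resonance fluorescence is the light emitted by a two-level atom in a laser
field. Let $g,e$ be the ground and excited vectors of
$\mathcal H_0=\mathbb C^2$, with projectors $P_g,P_e$, and put
\[
C=|g\rangle\langle e|,\qquad p(\rho)=\Tr[P_e\rho],\qquad
L_H(\rho)=-i[H,\rho]+C\rho C^\star-\tfrac12\{P_e,\rho\}.
\]
A fraction $\eta\in(0,1)$ of the light reaches a detector and the fraction
$\eps=1-\eta$ is lost. The two usual detectors give the following equations
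for the state of the atom.
\begin{enumerate}
\item Homodyne detection with phase $\theta_t$ gives the diffusive equation
\begin{equation}\label{DIF}
d\rho_t=L_{H_t}(\rho_t)dt+\sqrt\eta\,
[C_t\rho_t+\rho_tC_t^\star-y_t\rho_t]\,dW_t,
\end{equation}
where $C_t=e^{i\theta_t}C$, $y_t=\Tr[(C_t+C_t^\star)\rho_t]$ and $W$ is a
Brownian motion.
\item Photon counting gives the jump equation
\begin{equation}\label{POIS}
d\rho_t=L_{H_t}(\rho_t)dt+[P_g-\rho_{t-}]\,(d\tilde N_t-\eta p(\rho_t)dt),
\end{equation}
where $\tilde N$ is a counting process with intensity $\eta p(\rho_{t-})$.
\end{enumerate}

Pellegrini \cite{Pe} derives controlled equations of both kinds from quantum
repeated measurements. His main example is an atom with two decay channels
$k_lC$ and $k_cC$, of which only the second is observed, so that
$\eta=|k_c|^2$. He notes that the laser lets the atom emit more than one
photon, and then sets up optimal control for general costs. This suggests a
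question: \textit{how many photons can the best control extract, and how does
the answer depend on the detector?} We call \textit{brightness} the long-run
number of photons emitted per unit time, that is, the upper limit of the time
averages of $\E p(\rho_t)$. A constant laser gives at most $1/2$.

Feedback is known to do better. Following Wang and Wiseman \cite{WW},
Wiseman, Mancini and Wang \cite{WMW} found the excited population
$1/(2-\eta)$ for the best drive proportional to the homodyne current. They
found the same value for a feedback which locks the direction of the Bloch
vector. It reappears in the charging of quantum batteries \cite{MGP}.
Campagne-Ibarcq et al.\ \cite{CI} measured the population $0.59$ at
$\eta=0.35$, and proposed optimized linear feedbacks for other target states.
Protocols based on jumps are studied in \cite{RPL}, and the states reachable
without feedback in \cite{ALP}. These works on feedback treat given detectors
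and given families of control laws. To our knowledge the optimum over all
laws and all detectors has not been considered.

Our results are collected in the following table. The control is unitary,
undelayed and as strong as desired. The last two lines refer to the discrete
model, in the limit of short interactions.
\begin{center}\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c|c}
Detector & Supremum $B$ of the brightness
 & $B-\frac12$, $\eta\to0$ & $1-B$, $\eps\to0$\\ \hline
Photon counter & $\big(1+\eps+\eta\eps\ln\frac{1+\eps}{\eps}\big)^{-1}$
 & $\sim\frac{1-\ln2}{4}\eta$ & $\sim\eps\ln\frac1\eps$\\
Homodyne & $(1+\eps)^{-1}$ & $\sim\frac14\eta$ & $\sim\eps$\\
Any, without storage & $(1+\eps)^{-1}$ & $\sim\frac14\eta$ & $\sim\eps$\\
Any, with storage & $(1+\eps)^{-1}<B\le(1+\eps^2)^{-1}$
 & $\sim\frac12\eta$ & $\sim\eps$
\end{tabular}
\end{center}
So the known value is optimal when the light is measured as it arrives, and
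it is exceeded when the light may be stored first. Even then only classical
results return to the atom, unlike in coherent feedback \cite{JWW}. We do not
determine the exact value in the last line.

Several tools come from earlier work. The mean of $\sqrt{\det\rho}$ along
quantum trajectories appears as an average concurrence in \cite{VS}, and is
used in \cite{LWLM} to bound purification rates under feedback for a
self-adjoint coupling. The ellipsoids of Section 1 belong to the family of
deterministic surfaces of the undriven atom \cite{SR}. Measuring so that the
purity is not random is an idea of Jacobs \cite{Ja}. Interference between
raising and lowering channels is used in \cite{VS} to protect entanglement.
The auxiliary atom of Section 3.2 is inspired by the coherent absorber of
\cite{SRZ}.
\medskip

The article has three sections.

Section 1 treats the discrete model. It characterizes the sequences of mean
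states that adaptive repeated measurements can produce.

Section 2 solves the brightness problem for equation (\ref{DIF}) and then for
equation (\ref{POIS}).

Section 3 allows the detector to store probes. It gives an explicit strategy
and two upper bounds which hold for a memory of any size.

\section{Discrete Controlled Fluorescence}

\subsection{Repeated Measurements with Losses}

We use repeated interactions \cite{AP,Pe} of duration $h\in(0,1)$. At each
step the atom meets two new probes $\mathcal H^c=\mathcal H^l=\mathbb C^2$ in
the vacuum $|0\rangle$. The first goes to the detector and the second is
lost. The interaction is the isometry
\[
V\psi=K\psi\otimes|00\rangle+\sqrt h\,C\psi\otimes
\big(\sqrt\eta\,|10\rangle+\sqrt\eps\,|01\rangle\big),
\qquad K=P_g+\sqrt{1-h}\,P_e .
\]
A photon is emitted with probability $hp(\rho)$. Throughout the article the
atom starts in the state $P_g$.

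\begin{df}
At step $k\ge0$, a sequential strategy applies a unitary operator $U_k$ to
the atom, lets the atom interact, and performs a measurement with finitely
many outcomes (projective or not) on the new probe $\mathcal H^c$. The
unitary and the measurement may depend on all earlier results and on
independent coin tosses.
\end{df}

Let $\rho_k$ be the conditional state of the atom just after $U_k$, and let
$m_k=\E\rho_k$. A \textit{long-run mean state} is a limit point of
$\frac1n\sum_{k<n}m_k$. The brightness is the largest value of $p$ on these
limit points.

Put $D(\sigma)=\sqrt{\det\sigma}$. On positive $2\times2$ matrices, $D$ is
homogeneous of degree one and superadditive, by Minkowski's determinant
inequality. In particular it is concave.

\begin{pr}\label{step}
Let $\sigma_i$ be the non-normalized states obtained from a state $\rho$ by
one interaction and any measurement on $\mathcal H^c$. Then
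\[
\sum_iD(\sigma_i)\ge\Gamma\big(D(\rho),p(\rho)\big),
\qquad \Gamma(d,p)=\sqrt{(1-h)(d^2+\eps hp^2)}.
\]
An outcome with measurement operator $|v\rangle\langle v|$ gives exactly
$D(\sigma)=|\langle v|0\rangle|^2\,\Gamma(D(\rho),p(\rho))$.
\end{pr}

\begin{pf}
Put $p=p(\rho)$, $a=\langle v|0\rangle$ and
$A=aK+\langle v|1\rangle\sqrt{\eta h}\,C$. Then
$\sigma=A\rho A^\star+|a|^2\eps hp\,P_g$. We have $\det A=a^2\sqrt{1-h}$ and
$(A\rho A^\star)_{ee}=|a|^2(1-h)p$. Hence
\[
\det\sigma=|a|^4(1-h)(\det\rho+\eps hp^2).
\]
For a general measurement, split each operator into terms of rank one. The
corresponding numbers $|a|^2$ sum to one, and superadditivity gives the
inequality.
\end{pf}

\subsection{Description of the Attainable Mean States}

For $\lambda>0$, let $\mathcal E(\lambda)$ be the set of states with
$\det\rho\ge\lambda p(\rho)^2$. This condition reads
$|\rho_{ge}|^2\le p-(1+\lambda)p^2$. It defines a solid ellipsoid in the
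Bloch ball, on which the maximum of $p$ is $1/(1+\lambda)$.

\begin{thm}\label{discrete}
A sequence of states $(m_k)$ is the sequence of mean states of some
sequential strategy if and only if
\begin{equation}\label{cond}
\det m_k\ \ge\ \delta_k:=\eps h\sum_{j<k}(1-h)^{k-j}p(m_j)^2
\qquad\text{for all }k\ge0 .
\end{equation}
Every such sequence can be obtained by measuring in bases
$(|0\rangle\pm e^{i\theta}|1\rangle)/\sqrt2$. The set of all long-run mean
states is $\mathcal E((1-h)\eps)$, and the maximal brightness is
$1/(1+(1-h)\eps)$.
\end{thm}

\begin{pf}
Note that $\delta_0=0$ and
$\sqrt{\delta_{k+1}}=\Gamma(\sqrt{\delta_k},p(m_k))$. Given a strategy, put
$d_k=\E D(\rho_k)$. Unitaries preserve $D$, and $\Gamma$ is a norm. So
Proposition \ref{step} and Jensen's inequality give
$d_{k+1}\ge\Gamma(d_k,p(m_k))$. By induction $d_k\ge\sqrt{\delta_k}$.
Concavity gives $D(m_k)\ge d_k$, which proves (\ref{cond}).

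Conversely, assume (\ref{cond}). We construct a strategy for which the
conditional state just before $U_k$ has determinant $\delta_k$ on every
trajectory. This holds for $k=0$. Suppose that it holds for $k$. Since
$\det m_k\ge\delta_k$, the state $m_k$ is a convex combination of two states
which have its diagonal, opposite off-diagonal entries and determinant
$\delta_k$. Both are unitarily equivalent to the current state. Toss a coin
and rotate to one of them, so that $\E\rho_k=m_k$.

In the basis of the statement, the two outcomes have probabilities
$\frac12\pm\sqrt{\eta h}\,\mathrm{Re}(e^{-i\theta}\Tr[C\rho_k])$. Choose
$\theta$ so that both equal $\frac12$. By Proposition \ref{step}, both
normalized states then have determinant $\delta_{k+1}$. This completes the
construction.

By the Cauchy--Schwarz inequality, (\ref{cond}) implies
\begin{equation}\label{average}
D(m_k)\ge\sqrt{(1-h)\eps}\ \sum_{j<k}h(1-h)^{k-1-j}p(m_j).
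\end{equation}
Averaging over $k$ and using concavity, we get
$D(m)\ge\sqrt{(1-h)\eps}\,p(m)$ for every long-run mean state $m$. Finally,
every constant sequence in $\mathcal E((1-h)\eps)$ satisfies (\ref{cond}).
\end{pf}

\noindent\textbf{Remark:} The bases in the theorem correspond to non-diagonal
observables, which give the diffusive limit in \cite{Pe}. They are therefore
sufficient among sequential strategies, on any horizon, for every cost which
depends only on the mean states.

\section{Optimal Control of the Continuous Models}

A strategy for (\ref{DIF}) or (\ref{POIS}) consists of a filtered probability
space, a bounded predictable self-adjoint process $(H_t)$, a predictable
phase $(\theta_t)$ in the diffusive case, and a solution with values in the
states. The bound on $H$ may depend on the strategy. We put $m_t=\E\rho_t$
and define long-run mean states as limit points of $\frac1T\int_0^Tm_tdt$.

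\begin{pr}\label{cont}
For both equations and every strategy,
\[
\det m_t\ge\eps\int_0^te^{-(t-s)}p(m_s)^2ds .
\]
Every long-run mean state belongs to $\mathcal E(\eps)$.
\end{pr}

\begin{pf}
Put $\Delta_t=\det\rho_t$ and $p_t=p(\rho_t)$. For (\ref{DIF}), It\^o's
formula gives
\begin{equation}\label{ito}
d\Delta_t=(\eps p_t^2-\Delta_t+\eta y_t^2\Delta_t)dt
-2\sqrt\eta\,y_t\Delta_t\,dW_t .
\end{equation}
In this case let
$Z_{s,t}=\exp(-\sqrt\eta\int_s^ty_udW_u-\frac\eta2\int_s^ty_u^2du)$. For
(\ref{POIS}), each jump sends $\Delta$ to zero, and between jumps
$\dot\Delta_t=\eps p_t^2-\Delta_t+2\eta p_t\Delta_t$. In this case let
$Z_{s,t}=\mathbf 1_{\tilde N_t=\tilde N_s}\exp(\eta\int_s^tp_udu)$. In both
cases $(Z_{s,t})_{t\ge s}$ is a martingale starting at one, and variation of
constants gives
\[
D(\rho_t)=\Big(\eps\int_0^te^{-(t-s)}(p_sZ_{s,t})^2ds\Big)^{1/2}.
\]
The right side is a norm of the function $s\mapsto p_sZ_{s,t}$, whose
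expectation is $s\mapsto p(m_s)$. Jensen's inequality and
$D(m_t)\ge\E D(\rho_t)$ prove the first claim. It implies
$D(m_t)\ge\sqrt\eps\int_0^te^{-(t-s)}p(m_s)ds$, and we average as for
(\ref{average}).
\end{pf}

\subsection{The Diffusive Case}

We use a gradient feedback of the kind familiar in stabilization \cite{MvH}.
It is a smooth function of the state, so (\ref{DIF}) has a unique solution,
with values in the states \cite[Section 2.1]{Pe}.

\begin{thm}\label{diffusive}
Let $\rho_*$ be a non-diagonal state with $\det\rho_*=\eps p(\rho_*)^2$.
Choose a constant phase $\theta$ with
$\mathrm{Re}(e^{i\theta}\Tr[C\rho_*])=0$, and let
$H_t=i\kappa[\rho_*,\rho_t]$. Then
\[
\lim_{\kappa\to\infty}\ \limsup_{T\to\infty}\
\frac1T\int_0^T\E\|\rho_t-\rho_*\|\,dt=0 .
\]
The long-run mean states of all strategies for (\ref{DIF}) form a dense
subset of $\mathcal E(\eps)$. The supremum of the brightness is
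$1/(2-\eta)$.
\end{thm}

\begin{pf}
Use Bloch coordinates $r=(r_1,r_2,r_3)$ with $r_1=y$ and $r_3=2p-1$. Let
$r_*$ represent $\rho_*$, so that its first coordinate is zero, and put
$s=r\cdot r_*$. The generator is
\[
\mathcal A_\kappa=\mathcal A_0+\kappa\,(|r|^2r_*-s\,r)\cdot\nabla .
\]
The coefficients of $\mathcal A_0$ are bounded on the ball, and that of
$\partial_1^2$ is $a(r)=\frac\eta2(1+r_3-r_1^2)^2$. Let $\mu_\kappa$ be a
weak limit of the mean occupation measures along times which realize the
upper limit in $T$. Then $\int\mathcal A_\kappa f\,d\mu_\kappa=0$ for every
$f\in C^2$. It suffices to prove that every weak limit point $\mu$ of
$(\mu_\kappa)$ is the Dirac mass at $r_*$.

First take $f=s$. This gives
\begin{equation}\label{axis}
\int|r\times r_*|^2d\mu_\kappa=O(1/\kappa).
\end{equation}
Hence $\mu$ is carried by the diameter through $r_*$. As $\rho_*$ is not
diagonal, this diameter avoids $P_g$, and $a>0$ on it.

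Next take $f=\kappa^{-1}\chi(s)\varphi(v)$, where $\chi(s)=\max(-s,0)^3$,
$\varphi(v)=\sqrt{1+v^2}$ and $v=\sqrt\kappa\,r_1$. Uniformly on the ball,
\[
\mathcal A_\kappa f=\chi(s)\big[|s|\,v\varphi'(v)+a(r)\varphi''(v)\big]
+\chi'(s)\varphi(v)|r\times r_*|^2+O(\kappa^{-1/2}).
\]
By (\ref{axis}), the integral of the second term is $O(\kappa^{-1/2})$. The
functions $v\varphi'$ and $\varphi''$ are nonnegative, and their sum has a
positive lower bound on $\mathbb R$. Thus
$\int\chi(s)\min(|s|,a(r))\,d\mu=0$. So $\mu$ is carried by the radius
through $r_*$.

Finally take $f=F(\Delta)$, with $F$ smooth. By (\ref{ito}),
$\mathcal A_\kappa f$ does not depend on $\kappa$. Since $y=0$ on the radius,
we obtain $\int F'(\Delta)(\eps p^2-\Delta)d\mu=0$. The function $\Delta$ is
injective on the radius, so $\Delta=\eps p^2$ holds $\mu$-almost everywhere.
The centre $I/2$ is interior to $\mathcal E(\eps)$. Hence the radius meets
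the boundary of this ellipsoid only at $r_*$, which proves the limit.

We may choose at random, at time zero, among finitely many of these
feedbacks. In this way we approach every convex combination of non-diagonal
boundary points. Such combinations are dense in $\mathcal E(\eps)$, and
Proposition \ref{cont} completes the proof.
\end{pf}

\subsection{The Jump Case}

For a photon counter, Proposition \ref{cont} is not sharp. Put
$t_*=\ln\frac{1+\eps}{\eps}$ and consider the following use of the laser
$H=\frac\kappa2(C+C^\star)$. At time zero and after each click, switch it on
for a time $\pi/\kappa$, which excites the atom. Then switch it off. If no
click comes within a time $t_*$, switch it on until the next click.

\begin{thm}\label{jump}
The supremum of the brightness over all strategies for (\ref{POIS}) is
\[
\frac1{2-\eta+\eta(1-\eta)\ln\frac{2-\eta}{1-\eta}} .
\]
The strategy above approaches it as $\kappa\to\infty$.
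\end{thm}

\begin{pf}
The claimed value is $1/(\eta T_*)$, where $T_*=\eps t_*+(1+\eps)/\eta$.
Between clicks, the non-normalized state solves
$\dot\sigma=\mathcal N_H(\sigma):=L_H(\sigma)-\eta C\sigma C^\star$.

\textit{Upper bound.} For a nonzero positive matrix $\sigma$ with eigenvalues
$a\ge b$, define
\[
w=b+\eps a,\qquad \ell=\ln\frac{(1+\eps)a}{w},\qquad
F(\sigma)=w\ell+\eta a+\Big(1+\frac2\eta\Big)w .
\]
The function $F$ is homogeneous of degree one, and $F(P_g)=T_*$. Its partial
derivatives satisfy
\[
F_b=\ell+\frac2\eta,\qquad F_a=\eps F_b+1+\frac ba,\qquad
F_b-F_a=\eta\ell+1-\frac ba\ge0 .
\]
They agree when $a=b$, so $F$ is a $C^1$ function of the matrix $\sigma$.

Suppose that $a>b$. Let $s=|\langle e,v\rangle|^2$, where $v$ is a unit
eigenvector for $b$. Then $p(\sigma)=p=a(1-s)+bs$. Whatever $H$ is, the
eigenvalues move with velocities
\[
\dot a=-a(1-s)+\eps ps,\qquad \dot b=-bs+\eps p(1-s).
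\]
Substitution gives
\[
a+b+F_a\dot a+F_b\dot b
=s\,\eta\,(a-b-w\ell)+s^2\eps\,(a-b)(F_b-F_a).
\]
This is nonnegative, because $\ln x\le x-1$ gives $w\ell\le a-b$. By
continuity, $dF_\rho(\mathcal N_H(\rho))\ge-1$ for every state $\rho$ and
every $H$.

Between clicks, the normalized state has velocity
$\mathcal N_H(\rho)+\eta p(\rho)\rho$. By homogeneity, the drift of
$F(\rho_t)$, jumps included, is
\[
dF_\rho(\mathcal N_H(\rho))+\eta p(\rho)F(\rho)
+\eta p(\rho)\big(T_*-F(\rho)\big)\ \ge\ \eta T_*p(\rho)-1 .
\]
Since $F$ is bounded on states, the brightness is at most $1/(\eta T_*)$.

\textit{Lower bound.} For our strategy the waiting times between clicks are
independent, with a common law of mean $\int_0^\infty\Tr[\sigma_t]dt$, where
$\sigma_0=P_g$. Let $\kappa\to\infty$. The first pulse contributes nothing to
the integral and leaves the state $P_e$. During the pause,
$\sigma_t$ tends to $e^{-t}P_e+\eps(1-e^{-t})P_g$. So the pause contributes
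$\eps t_*+\eta/(1+\eps)$ and leaves the trace $2\eps/(1+\eps)$.

Let $\Sigma$ be the integral of $\sigma_t$ over an initial segment of the
last phase. We have
\[
\frac d{dt}\Tr[\sigma]=-\eta\sigma_{ee},\qquad
\dot\sigma_{ge}=-\frac{i\kappa}2(\sigma_{ee}-\sigma_{gg})-\frac12\sigma_{ge}.
\]
It follows that $\Sigma_{ee}\le1/\eta$ and
$\kappa|\Sigma_{ee}-\Sigma_{gg}|\le2+\frac12\Tr[\Sigma]$. Hence
$\Tr[\Sigma]$ is bounded, uniformly in the segment and in $\kappa\ge1$. In
particular $\Tr[\sigma_t]$ decreases to zero. Over the whole last phase,
$\eta\Sigma_{ee}$ is then the initial trace, and
$\Sigma_{gg}=\Sigma_{ee}+O(1/\kappa)$. The mean waiting time therefore tends
to
\[
\eps t_*+\frac\eta{1+\eps}+\frac{4\eps}{\eta(1+\eps)}=T_* .
\]
Since $\E\tilde N_T=\eta\int_0^Tp(m_t)dt$, the elementary renewal theorem
gives the result.
\end{pf}

\section{Detectors with Quantum Memory}

We return to the discrete model and let the detector postpone its
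measurements.

\begin{df}
A strategy with memory keeps a quantum system of finite dimension, which may
grow without bound in time. After each interaction it applies an arbitrary
instrument with finitely many outcomes to this memory together with the new
probe $\mathcal H^c$. It then applies a unitary operator to the atom alone.
Each choice may depend on all classical results obtained so far.
\end{df}

Sequential strategies are a special case. We keep the notation
$U_k,\rho_k,m_k$. Let $B_h$ be the supremum of the brightness over strategies
with memory, and put $B_{\rm mem}=\limsup_{h\to0}B_h$.

\begin{thm}\label{memory}
For every $\eta\in(0,1)$,
\begin{equation}\label{bounds}
\frac1{2-\eta}<B_{\rm mem}\le\frac1{1+(1-\eta)^2}.
\end{equation}
Moreover
\begin{align}
B_{\rm mem}&=\tfrac12+\tfrac12\eta+O(\eta^{3/2})
&&\text{as }\eta\to0,\label{low}\\
B_{\rm mem}&=1-\eps+o(\eps)&&\text{as }\eps=1-\eta\to0.\label{high}
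\end{align}
The same statements hold for $\liminf_{h\to0}B_h$.
\end{thm}

The proof takes the next three subsections.

\subsection{A Collective Measurement}

If the atom is flipped before and after an interaction, the emission acts as
$C^\star$ instead of $C$. A memory lets the light from these two kinds of
emission interfere.

\begin{pr}\label{scheme}
Let $r,s\in(0,1)$ satisfy
\begin{equation}\label{rs}
2\eps(1+rs)<(1-r^2)\big(1+\eps+\eta\sqrt{1-s^2}\big).
\end{equation}
Then $\liminf_{h\to0}B_h\ge(1+rs)/2$.
\end{pr}

\begin{pf}
By approximation we may assume that $s=(a-b)/(a+b)$ with integers $a>b\ge1$.
Put $p=(1+r)/2$, $q=1-p$ and $\rho=pP_e+qP_g$. A random flip $C+C^\star$
prepares the mean state $\rho$. We construct a cycle of $a+b$ steps which
returns to this mean state.

Let the atom interact $a$ times, flip it, let it interact $b$ times, and flip
it again. Store the probes $\mathcal H^c$. Up to an isometry of the probes,
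$a$ consecutive interactions amount to a single one with $h$ replaced by
$h_a=1-(1-h)^a$. So the memory consists of two effective probes, one for each
group. Write the state of the atom and the memory as
$\sum\omega_{\alpha,\beta}\otimes|\alpha\rangle\langle\beta|$, with
$\alpha,\beta\in\{00,10,01,11\}$. The formula for $V$ gives
$\omega_{10,01}=0$ and
\[
\omega_{10,00}=\sqrt{\eta h_a(1-h_a)(1-h_b)}\ p\,C,\qquad
\omega_{00,01}=\sqrt{\eta h_b(1-h_b)}\ (q+\eps h_ap)\,C .
\]
The reduced state $\rho'$ of the atom is diagonal, with
$p(\rho')=p+h(bq-ap)+O(h^2)$.

Let $\zeta=e^{2i\pi/3}$. Measure the memory with the three operators
\[
|v_j\rangle\langle v_j|+\tfrac13|11\rangle\langle11|,\qquad
v_j=\tfrac1{\sqrt3}\big(|00\rangle+\zeta^j|10\rangle+\zeta^{-j}|01\rangle\big),
\quad j=0,1,2 .
\]
They sum to the identity. Outcome $j$ has probability $1/3$ and leaves the
state $\rho'+c(\zeta^{-j}C+\zeta^jC^\star)$, where
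$c=\sqrt{\eta h}\,(\sqrt a\,p+\sqrt b\,q)+O(h^{3/2})$. Its determinant is
\[
pq+h\Big[\eps(ap^2+bq^2)-pq\big(a+b+2\eta\sqrt{ab}\big)\Big]+O(h^2).
\]
The bracket equals $(a+b)/4$ times the left side of (\ref{rs}) minus its
right side, so it is negative. For small $h$ the larger eigenvalue therefore
exceeds $p$. Rotate the corresponding eigenvector to $e$, and flip with the
probability that restores the mean state $\rho$.

The cycle uses only its own results. By linearity it can be repeated forever.
Its brightness is $(ap+bq)/(a+b)+O(h)=(1+rs)/2+O(h)$.
\end{pf}

We deduce the lower bounds in Theorem \ref{memory}. Put $z=\eta/(1+\eps)$, so
that $(1+z)/2=1/(2-\eta)$ and $2\eps(1+z)=(1-z^2)(1+\eps)$. Take $s=\cos u$
and $r=z/s$. The right side of (\ref{rs}) then exceeds the left side by
$\eta(1-z^2)u+O(u^2)$, which is positive for small $u>0$. Increasing $r$
slightly proves the strict inequality in (\ref{bounds}).

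For $\eta<4/9$, take $s=\eta^{1/4}$ and $rs=\eta-\frac32\eta^{3/2}$. The left
side of (\ref{rs}) is at most $2-3\eta^{3/2}$. The right side is at least
$(1-\eta^{3/2})(2-\eta^{3/2})$, which is larger. Hence
\begin{equation}\label{lowlow}
\liminf_{h\to0}B_h\ge\tfrac12+\tfrac12\eta-\tfrac34\eta^{3/2}.
\end{equation}

\noindent\textbf{Remark:} At the efficiency $\eta=0.35$ of \cite{CI},
Theorems \ref{jump} and \ref{diffusive} give about $0.537$ and $0.606$.
Condition (\ref{rs}) holds for $r=1/3$ and $s=4/5$, that is $a=9$ and $b=1$.
This gives $19/30\approx0.633$.

\subsection{A Bound for All Detectors}

Proposition \ref{step} no longer applies, because the atom may be entangled
with the memory. We follow instead its correlation with the lost light, which
the detector cannot touch.

\begin{pr}\label{absorber}
For fixed $\eta$, we have $B_h\le1/(1+\eps^2)+O(h)$.
\end{pr}

\begin{pf}
Let $h<\eps$, $\lambda=\sqrt{h/\eps}$ and $\mu=\sqrt{1-\lambda^2}$. Introduce
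a second, fictitious atom. After each interaction it meets the lost probe
through the unitary operator
\[
g0\mapsto g0,\qquad e0\mapsto\mu\,e0+\lambda\,g1,\qquad
g1\mapsto-\lambda\,e0+\mu\,g1,\qquad e1\mapsto-e1 .
\]
It also receives the same controls $U_k$ as the true atom. None of this
changes the evolution of the true atom or of the detector.

On the pair of atoms, with the true one first, put $\phi=eg-ge$ and
$\Phi=|\phi\rangle\langle\phi|$. The instruments act on other systems, so
they preserve the expectation of $\Phi$. The controls preserve it too, since
$(U\otimes U)\phi=(\det U)\phi$.

The interaction, followed by the unitary above, acts on the pair as a channel
$\Lambda$. Its two Kraus operators which leave $\mathcal H^c$ in the vacuum
are
\[
M_0=K\otimes(P_g+\mu P_e)-h\,C\otimes C^\star,\qquad
M_1=\lambda K\otimes C+\sqrt{\eps h}\,C\otimes(\mu P_g-P_e).
\]
We compute
\[
M_0^\star\phi=(\sqrt{1-h}+h)\,eg-\mu\,ge,\qquad
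M_1^\star\phi=(\lambda\sqrt{1-h}+\sqrt{\eps h})\,ee .
\]
The other Kraus operators contribute positive terms. Therefore
$\Lambda^\star(\Phi)-\Phi\ge hG-O(h^2)I$, where, in the basis
$(ee;\,eg,ge;\,gg)$,
\[
G=\frac{(1+\eps)^2}{\eps}\ \oplus\
\begin{pmatrix}1&\eta/(2\eps)\\ \eta/(2\eps)&-1/\eps\end{pmatrix}\ \oplus\ 0 .
\]
We claim that
\[
G\ \ge\ \frac{1+\eps}2\,\big(P_e-\eps^{-2}P_g\big)\otimes I .
\]
This is clear on $ee$ and on $gg$. On the middle block the difference is
\[
\frac\eta2\begin{pmatrix}1&\eps^{-1}\\ \eps^{-1}&\eps^{-2}\end{pmatrix}\ge0 .
\]
Sum over $n$ steps and use $0\le\Phi\le2I$. This gives
\[
\frac2{nh}\ \ge\ \frac{1+\eps}{2n}\sum_{k<n}
\big[p(m_k)-\eps^{-2}(1-p(m_k))\big]-O(h),
\]
with a constant which does not depend on the strategy. Let $n\to\infty$.
\end{pf}

This completes the proof of (\ref{bounds}). Since
$1/(1+\eps^2)=\frac12+\frac12\eta+O(\eta^2)$, it also gives (\ref{low}), by
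(\ref{lowlow}).

\subsection{Small Losses}

A lost photon leaves the atom in the ground state. We show that a strategy
which keeps the atom almost always excited cannot repair such an error faster
than at unit rate.

Fix a strategy with memory and dilate its instruments. Just before
interaction $k$, the whole system, including all probes and a register of
results, is described by a unit vector $\psi_k$. We have
$\psi_{k+1}=S_kV\psi_k$, where the isometry $S_k$ performs the instrument,
records the result and applies $U_{k+1}$. An operator $X$ on the atom which
depends on the results already recorded acts on these vectors, and
\[
\|X\psi_k\|^2=\E\,\Tr[X\rho_kX^\star],\qquad
S_kX=U_{k+1}XU_{k+1}^\star S_k .
\]
Put $q_k=1-p(m_k)$, $\chi_{k,k}=C\psi_k$ and $\chi_{k,j+1}=S_jV\chi_{k,j}$.
We have $VC\psi=C\psi\otimes|00\rangle$, and a lost probe is never touched
again. Hence
\begin{equation}\label{lost}
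\eps h\,\|P_g\chi_{k,n}\|^2
\end{equation}
is the probability that a photon is lost at step $k$ and that the atom is
found in $g$ just before interaction $n>k$.

Fix $T>0$ and $h\le\tau\le1/2$. Below, $c$ denotes constants which depend
only on $T$, and $c'$ constants which depend only on $T$ and $\tau$.

\begin{pr}\label{persist}
Let $0<t=(n-k)h\le T$. Cut $[k,n]$ into consecutive blocks of
$\lfloor\tau/h\rfloor$ steps, the last one possibly shorter. Let $J$ be the
set of their endpoints, and put
$R=\sum_{i\in J}\sqrt{q_i}+h\sum_{i=k}^{n-1}\sqrt{q_i}$. Then
\[
\|P_g\chi_{k,n}\|^2\ge e^{-t}-c\sqrt\tau-c'\sqrt R .
\]
\end{pr}

\begin{pf}
Note that $|J|\le c'$ and $R\le c'$.

\textit{Step 1: the controls rotate little within a block.} For $j$ in a
block starting at $i$, put $G_j=U_j\cdots U_{i+1}$ and
$s_j=1-|\langle e,G_je\rangle|^2$. Let $w\in[0,1]$ be known at time $i$, and
consider $\E\big[w\,\Tr[G_jP_eG_j^\star\rho_j]\big]$. For $j=i$ it is at
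least $\E w-q_i$. Instruments and controls leave it unchanged. An interaction
moves the Bloch vector of the reduced state by at most $2h$, so it lowers
this quantity by at most $h\,\E w$. Finally
$\frac12\|\rho_j-P_e\|_1\le\sqrt{1-p(\rho_j)}$. Therefore
\begin{equation}\label{rot}
\E[w(1-s_j)]\ge\big(1-(j-i)h\big)\E w-q_i-\sqrt{q_j}.
\end{equation}
Let $\Pi$ be the product of the values of $1-s_j$ at the ends of the blocks.
Apply (\ref{rot}) with $w=1$, and then with $w$ equal to the successive
partial products. Since $|e^{-u}-(1-u)|\le u^2$ for $u\ge0$, we obtain
\begin{equation}\label{two}
h\sum_{j=k}^{n-1}\E s_j\le T\tau+R,\qquad \E\Pi\ge e^{-t}-T\tau-2R .
\end{equation}
In the first sum, an endpoint is counted in the block that it starts.

\textit{Step 2: approximation of $\chi_{k,j}$ by $X_j\psi_j$.} Put
$\gamma=(1-h)^{-1/2}$. We define operators $X_j=\alpha_jI+Y_j$ on the atom,
which depend on the results. Start with $\alpha_k=0$ and $Y_k=C$. At each
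step keep $\alpha$ and set $Y_{j+1}=\gamma U_{j+1}Y_jU_{j+1}^\star$. At the
end of each block, replace $(\alpha,Y)$ by $(\alpha+Y_{ee},\,Y_{ge}C)$.

Within a block, $Y_j=\beta_jG_jCG_j^\star$ for a scalar $\beta_j$, and
$|(Y_j)_{ge}|=|\beta_j|(1-s_j)$. It follows that
\[
|\beta_j|\le c,\qquad|\alpha_j|\le c',\qquad
\|Y_j-(Y_j)_{ge}C\|\le c\sqrt{s_j}.
\]
For the last bound, note that $Y_j$ has Hilbert--Schmidt norm $|\beta_j|$.
After the final replacement, $Y_n=\beta_nC$ with
$|\beta_n|=\gamma^{n-k}\Pi\ge e^{t/2}\Pi$.

Let $\xi_j=\chi_{k,j}-X_j\psi_j$, so that $\xi_k=0$. Before any replacement
at time $j+1$,
\[
\xi_{j+1}=S_j\big(V\xi_j+(VY_j-\gamma Y_jV)\psi_j\big).
\]
The operator $VY-\gamma YV$ has vacuum component $KY-\gamma YK$ and
one-photon component $\sqrt h\,(CY-\gamma YC)$. Both vanish for $Y=C$. For
$Y=Y_j$, their values on $\psi_j$ thus have norms at most $ch\sqrt{\E s_j}$
and $c\sqrt{h\,\E s_j}$. The one-photon component of $V\xi_j$ has norm at
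most $\sqrt h\|\xi_j\|$. Expanding the square gives
\[
\|\xi_{j+1}\|^2\le\|\xi_j\|^2+ch\|\xi_j\|\sqrt{\E s_j}+ch\,\E s_j
\le(1+h)\|\xi_j\|^2+ch\,\E s_j .
\]
A replacement at time $j$ leaves $X_je$ unchanged. So it changes $\xi_j$ by
at most $c\sqrt{q_j}$, and $\|\xi_j\|^2$ by at most $c'\sqrt{q_j}$.
Gronwall's lemma and (\ref{two}) now give $\|\xi_n\|^2\le c\tau+c'R$.

\textit{Step 3.} We have
$\|\beta_nC\psi_n\|\ge\|\beta_n\psi_n\|-c\sqrt{q_n}\ge
\E|\beta_n|-c\sqrt{q_n}$. Using (\ref{two}) again,
\[
\|P_g\chi_{k,n}\|\ge\|\beta_nC\psi_n\|-\|\alpha_nP_g\psi_n\|-\|\xi_n\|
\ge e^{-t/2}-c\sqrt\tau-c'\sqrt R .
\]
Since $e^{-t/2}\le1$, the bound on the square follows.
\end{pf}

It remains to prove (\ref{high}). Let $\nu$ be the number of photons lost
during the $\lfloor T/h\rfloor$ steps before $n$. Two given steps both lose a
photon with probability at most $(\eps h)^2$, so
$\E[\nu(\nu-1)]\le\eps^2T^2$. The inequality $1\ge\nu-\nu(\nu-1)$ and formula
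(\ref{lost}) give
\[
q_n\ge\eps h\sum_{j=1}^{\lfloor T/h\rfloor}\|P_g\chi_{n-j,n}\|^2-\eps^2T^2 .
\]
Let $1-q$ be the brightness of the strategy. Insert Proposition
\ref{persist}, and average over $n$ along horizons for which the averages of
$q_n$ tend to $q$. For each $j$, concavity shows that the averages of
$\sqrt R$ have upper limit at most $c'q^{1/4}$. Hence
\[
\frac q\eps\ \ge\ 1-e^{-T}-c\sqrt\tau-c'q^{1/4}-\eps T^2 .
\]
Either $q\ge\eps$, or we may replace $q^{1/4}$ by $\eps^{1/4}$. In both
cases, for all $h\le\tau$,
\[
\frac{1-B_h}\eps\ \ge\ 1-e^{-T}-c\sqrt\tau-c'\eps^{1/4}-\eps T^2 .
\]
Let $h\to0$, $\eps\to0$, $\tau\to0$ and $T\to\infty$, in this order. We get
$\liminf_{\eps\to0}(1-B_{\rm mem})/\eps\ge1$. Section 3.1 gives
$\liminf_{h\to0}B_h>1/(1+\eps)>1-\eps$. This proves (\ref{high}) and
completes the proof of Theorem \ref{memory}.\hfill$\square$

\end{document}
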